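# Decentralized Exploration with User-Dependent Best Arms: The Price of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized exploration when the players do not share the same tastes. $N$ asynchronous players face $K$ arms, each player has her own arbitrary reward distributions, and everything she broadcasts must be $\alpha$-differentially private with respect to her whole history. The goal is to do as well as if each player were given her favorite arm in the best set of $r$ arms. We determine the minimax cost of this problem, up to logarithmic factors, at every privacy level. For $\alpha\le1$, the sample complexity is $\min\{NK,\ rN+r^2K/\alpha^2\}/\epsilon^2$, so privacy multiplies the shared part of the exploration by $r/\alpha^2$. Privacy costs more for the regret: it creates a $T^{2/3}$ regime, and over long horizons it reduces the speedup from $N$ to $\sqrt N$. Our algorithm, Decentralized Doubling, sends at most one message per player. The lower bounds allow unlimited interaction. Finally, we show that private contexts can be handled without increasing the privacy term of the sample complexity.

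## 1 Introduction

### 1.1 Motivations

A service has many banners to choose from, and no user sees enough of them to find her favorite alone. Féraud, Alami and Laroche (2019) proposed to keep the clicks on the devices and to let the devices exchange a few unreliable votes. Their analysis assumes that all users have the same mean rewards. In that case, the favorite arm of a user is the one that the protocol announces to everybody.

Privacy matters most when this assumption fails. Some users like sport, others like series, and a small group likes something that its members would rather not disclose. Féraud et al. leave user-dependent best arms and contexts as future work, noting that the information the players would need to exchange is the information they want to hide. We determine how much these players can still gain from each other.

### 1.2 Principle

The players do not try to agree on an arm. They maintain a public weight for each arm, from which anyone can draw a short random menu. A player tries the arms of her menu against her current arm, and once in her life she reports the outcome through a noisy ballot. An arm has its weight doubled when many of the players who were offered it choose it.

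Each voter chooses at most one arm, so the total weight stays small. An arm stops growing only when few players still need it. Each player then picks her own arm from a last menu, and this arm never leaves her device.

### 1.3 Related works

Collaborative best arm identification was studied by Hillel et al. (2013), with limited communication by Karpov and Zhang (2023), and with asynchronous agents by Wang et al. (2024). These works seek an answer common to all agents and give no privacy guarantee.

User-dependent best arms appear in latent bandits (Maillard and Mannor, 2014). The closest work is that of Lee et al. (2023), where a central server faces $N$ users who form $r$ groups with identical rewards. They obtain the near-optimal sample complexity $\tilde O(r(N+K)/\epsilon^2)$. The optimal regret of that model is the subject of Lu and Zhang (2026). Azizi et al. (2022) use the best set of $r$ arms as a benchmark for sequences of bandit tasks. Here the non-private rates serve as baselines.

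Locally private bandits usually protect each reward separately (Gajane et al., 2018; Azize et al., 2024). User-level privacy protects a whole history. It has been studied for estimation (Acharya et al., 2023; Kent et al., 2024) and for linear bandits with a common parameter (Huang et al., 2023). Private personalization has been studied for supervised learning with a trusted aggregator (Jain et al., 2021). We know of no earlier minimax result for personalized exploration without a trusted party.

Several of our tools are borrowed:

- Weight doubling comes from Clarkson (1995) and Brönnimann and Goodrich (1995). Awerbuch et al. (2005) spread good items through recommendations.
- The guarantee of Theorem 2 resembles the stability of lotteries over committees (Cheng et al., 2019).
- The ballot is the optimized unary encoding of Wang et al. (2017).
- The quadratic cost of privately detecting a minority is familiar from heavy hitters (Bassily and Smith, 2015).
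- The lower bound uses the change of measure of Auer et al. (2002), a contraction argument in the style of Duchi et al. (2013), and the product form of transcripts from communication complexity (see Duchi and Rogers, 2019).

### 1.4 Our contribution

Section 2 states the problem, with no assumption relating the rewards of different players. Section 3 presents Decentralized Doubling. Theorem 1 gives its privacy and communication cost. Theorem 2 shows that no arm remains wanted by a large group, and Corollary 1 deduces the sample complexity. Theorem 3 bounds the regret. Theorem 4 shows that both bounds are optimal in all parameters, up to logarithms. Section 4 treats private contexts, and Section 5 compares the rates with two baselines. The proofs are in Section 7.

## 2 The personalized decentralized exploration problem

There are $N$ players, $K\ge2$ arms and $T\ge2$ steps. At step $t$, a player $n_t$ is drawn independently from a distribution $P_x$, with $p_n=P_x(n)$. She reads the public board $z_{<t}$, plays an arm $k_t$ and observes a reward in $[0,1]$. She then posts a message $z_t$ from a countable set, which includes the empty message. At the end, each player $n$ selects an arm $\hat k_n$ from her history and the board.

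The players know $N$, $K$, $T$ and the current time. They do not know $P_x$.

**Assumption 1 (stationary rewards).** The rewards are independent. Those of arm $k$ for player $n$ follow a fixed unknown distribution with mean $\mu^n_k$.

An algorithm may use a random seed $\omega$, which the adversary is assumed to know. It specifies the distribution of each arm and each message, given $\omega$, the board, and any history $h$ of arms and rewards of the active player. Fix $\omega$ and the activation sequence, and let

$$Q_n(z\mid h)=\prod_{t:\,n_t=n}\mathbb P(z_t\mid h_{\le t},z_{<t},\omega).$$

**Definition 1 ($\alpha$-private).** An algorithm is $\alpha$-private if $Q_n(z\mid h)\le e^\alpha Q_n(z\mid h')$ for every seed, activation sequence, player $n$, board $z$ and pair of histories $h,h'$.

This is user-level local differential privacy. Activation times are not protected. Let $P_n^z$ be the law of the history of player $n$ when she is fed the fixed board $z$. The joint law of the board and the histories is

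$$\prod_n Q_n(z\mid h_n)\,P_n^z(dh_n).\tag{1}$$

Hence changing the rewards of one player changes the probability of any board by a factor at most $e^\alpha$. In particular, suppose her best arm is a priori uniform and her tastes are independent of the others'. An adversary who reads all messages then guesses this arm with probability at most $e^\alpha/(e^\alpha+K-1)$. This is the kind of guarantee that Féraud et al. ask for.

**Definition 2 (error and regret).** Let $\mathrm{OPT}_r=\max_{|S|\le r}\sum_np_n\max_{k\in S}\mu^n_k$. The error and the regret are

$$\mathcal E_r=\mathrm{OPT}_r-\mathbb E\sum_np_n\mu^n_{\hat k_n},\qquad \mathcal R_r=T\cdot\mathrm{OPT}_r-\mathbb E\sum_{t=1}^T\mu^{n_t}_{k_t}.$$

If the players have at most $r$ distinct best arms, each player is thus compared with her own best arm.

Privacy enters the bounds through

$$\psi=(e^\alpha-1)^2/e^\alpha,$$

which is of order $\alpha^2$ for $\alpha\le1$ and $e^\alpha$ for $\alpha\ge1$. The case $\alpha=\psi=\infty$ means no privacy.

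For a confidence parameter $\delta$, let $\Lambda=\lceil c_0\ln(NKT/\delta)\rceil$, where $c_0$ is a large absolute constant. We take $\delta=1/T$ for bounds in expectation. The notation $\tilde O$ hides fixed powers of $\Lambda$.

## 3 Decentralized Doubling

### 3.1 ArmComparison subroutine

A player holds an *incumbent* arm $i$. To compare it with an arm $k$ at precision $\Delta$, she plays $i$ and then $k$, up to $u=\lceil\Lambda/\Delta^2\rceil$ times. She tracks the sum of the reward differences, $k$ minus $i$. She rejects $k$ as soon as this sum falls below $-\Lambda/\Delta$. Otherwise, she *likes* $k$ if the final sum is at least $2\Delta u$. A comparison takes at most $4\Lambda/\Delta^2$ pulls.

**Property 1 (accuracy).** With probability at least $1-2e^{-\Lambda/4}$, she likes $k$ if $\mu^n_k-\mu^n_i\ge3\Delta$, and she does not like $k$ if $\mu^n_k-\mu^n_i<\Delta$.

**Property 2 (cost).** Relative to playing $i$, a comparison loses at most $\Lambda/\Delta+1$ in expectation, even if it is interrupted.

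Property 1 follows from Hoeffding's maximal inequality. Property 2 follows from Wald's identity, since the sum never falls below $-\Lambda/\Delta-1$.

### 3.2 Algorithm description

Set

$$L=\lceil\log_2K\rceil,\quad J=\lceil2\ln T\rceil+1,\quad H=JL,\quad \Gamma=480\Lambda^2,\quad q=\frac1{1+e^\alpha}.$$

The algorithm has $J$ stages. Stage $j$ has precision $\Delta_j=\frac14(\frac34)^{j-1}$ and uses time windows of $W_j$ steps. Let $B_j=W_j\Delta_j^2/\Gamma$.

A poll only describes the players who have not yet voted. For this reason, we run two copies of the protocol, each with its own weights and incumbents. Each copy has $H$ voting windows.

Every player starts as a member of both copies and draws a *ticket* uniformly among the $2H$ voting windows. After that window she leaves the corresponding copy. The other copy is her *home* copy. Whenever she is not making a comparison, she plays her home incumbent.

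**Algorithm 1: Poll$(s,\bar n)$**, for a class of at most $\bar n$ members of a copy, with $s\ge1$.

1. Set $Y=2H\Lambda K/s$ and $\theta=18\big(Y+\sqrt{Y\bar n/\psi}\big)+3L\bar n/s$.
2. Give each arm the weight $w_k=\min\{1,s/K\}$ and mark it as *remaining*. If $s\ge K$ or $\theta\ge\bar n$, keep these weights and cast no ballot.
3. Otherwise, in each of $L$ voting windows:
   - Each member of the class whose ticket names this window draws a menu $M$, which contains each arm $k$ independently with probability $w_k$.
   - She determines a *choice* $v\in M\cup\{\bot\}$.
   - For each $k\in M$, she privately draws a bit $\lambda_k$, with mean $1/2$ if $k=v$ and mean $q$ otherwise. She posts her class, $M$ and these bits.
   - Let $\rho=1/(2H-i)$, where $i$ is the number of earlier voting windows of this copy. For each remaining arm, compute
   $$\hat V_k=\frac1{\rho w_k}\sum_{\text{ballots with }k\in M}\frac{\lambda_k-q}{1/2-q}.$$
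   - If $\hat V_k>\theta$, set $w_k:=\min\{1,2w_k\}$. Otherwise, $k$ stops being remaining and keeps its weight.

**Algorithm 2: Decentralized Doubling.** All incumbents start at arm 1. For $j=1,\dots,J$, and for each copy in turn:

1. *Counting (one window).* Each member counts her activations $t_n$. Her *capacity* $s_n$ is the largest element of $\{0,1,2,4,\dots\}$ that is at most $t_n\Delta_j^2/\Gamma$.
2. *Voting ($L$ windows).* For each capacity $s\ge1$, the members of that capacity run Poll$(s,\min\{N,B_j/s\})$. A voter compares her incumbent with each arm of her menu at precision $\Delta_j$. Her choice is the first arm she likes, or $\bot$ if there is none.
3. *Improving (one window).* Each member with $s_n\ge1$ draws a menu with probabilities $\min\{1,\Lambda w_k\}$, using the final weights of her class. She compares its arms with her incumbent. If she likes one, it becomes her incumbent.

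Each player outputs her home incumbent.

A player of capacity $s$ cuts each window into $6\Lambda s$ slots of $\lfloor W_j/(6\Lambda s)\rfloor$ steps. She makes at most one comparison per slot, and an unfinished comparison counts as a rejection. The last slot is reserved for her ballot, which she posts at her first activation in that slot.

Tickets and menus are drawn from the player's own part of the seed, so no shared randomness is needed.

### 3.3 Analysis of the algorithm

**Theorem 1.** *For any window lengths, Decentralized Doubling is $\alpha$-private, and each player posts at most one message.*

**Theorem 2.** *Take $W_j=\lfloor T/(2J(L+2))\rfloor$. For any $P_x$ and any rewards, with probability at least $1-\delta$, every arm $a$ and every $\Delta\in(0,1]$ satisfy*

$$P_x\big\{n:\mu^n_a>\mu^n_{\hat k_n}+\Delta\big\}=\tilde O\left(\frac{N+K}{T\Delta^2}+\frac1\Delta\sqrt{\frac K{\psi T}}\right).$$

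*Moreover, the union of these sets over all arms has mass $\tilde O(NK/(T\Delta^2))$.*

**Corollary 1.** *With the same windows, and simultaneously for all $r$,*

$$\mathcal E_r=\tilde O\big(\sqrt{D_r/T}\big),\qquad D_r=\min\Big\{NK,\ r(N+K)+\frac{r^2K}\psi\Big\}.$$

Thus $\tilde O(D_r/\epsilon^2)$ samples give error $\epsilon$. The algorithm does not need to know $r$, and the bound does not depend on $P_x$.

For the regret, define

$$G_r=\min\left\{T,\ \sqrt{NKT},\ \sqrt{r(N+K)T}+\min\left\{\Big(\frac{r^2KT^2}\psi\Big)^{1/3},\Big(\frac{r^2K^2NT^2}\psi\Big)^{1/4}\right\}\right\}.$$

**Theorem 3.** *Take $W_j=\lceil G_r/\Delta_j\rceil$ and stop at time $T$. For any $P_x$ and any rewards, $\mathcal R_r=\tilde O(G_r)$.*

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds. Let $2\le r\le K$ and $\alpha\in(0,\infty]$, and let $P_x$ be uniform. Every $\alpha$-private algorithm satisfies*

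$$\sup\mathcal E_r\ge c\min\{1,\sqrt{D_r/T}\},\qquad \sup\mathcal R_r\ge c\,G_r,$$

*where the suprema are over Bernoulli instances with at most $r$ distinct mean vectors.*

**Remark 1.** Theorem 4 places no limit on the number or length of messages, and its instances are exactly clustered. So neither more communication nor a clustering assumption improves the rates by more than logarithms.

## 4 Decentralized exploration in contextual bandits

We now draw at each step a pair $(n,c)$ from an unknown distribution, where $c\in\{1,\dots,C\}$ is a context seen only by player $n$. The mean rewards $\mu_k^{n,c}$ are arbitrary. A player selects one arm per context, and Definition 2 is read with pairs in place of players. The history protected by Definition 1 now includes the contexts. We replace $N$ by $NC$ in $\Lambda$.

A player has one privacy budget for all her contexts. Splitting it equally would multiply the privacy term by $C^2$, and voting for a single random context would multiply it by $C$. Neither loss is necessary.

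**Theorem 5.** *For $\alpha\le1$, there is an $\alpha$-private algorithm with at most one message per player that satisfies, simultaneously for all $r$,*

$$\mathcal E_r=\tilde O\left(\sqrt{\frac{rNC+r^2K/\alpha^2}T}\right).$$

*When $2\le r\le K$ and $N\ge r^2/\alpha^2$, this rate, capped at 1, is minimax optimal up to logarithms.*

If an arm is liked in $g$ of her contexts, a player can detect it by trying it in about a $1/g$ fraction of them. She can therefore screen a menu $g$ times larger. This gain compensates for the fact that her $g$ contexts share one ballot.

## 5 Comparison with the baselines

Féraud et al. use two baselines: sharing nothing and sharing everything. Take $P_x$ uniform, $m=T/N$, $\alpha\le1$ and $2\le r\le K$. Up to logarithms, the error is of order $\sqrt{K'/m}$ and, for large $m$, the regret per player is of order $\sqrt{K'm}$. The effective number of arms $K'$, capped at $K$, is as follows.

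| | Error | Regret, large $m$ |
|---|---|---|
| Sharing nothing | $K$ | $K$ |
| $\alpha$-private | $r+r^2K/(\alpha^2N)$ | $r+rK/(\alpha\sqrt N)$ |
| Sharing everything | $r+rK/N$ | $r+rK/N$ |

Private collaboration starts to help at $r^2/\alpha^2$ players. Privacy becomes free at $rK/\alpha^2$ players for the error, but only at $K^2/\alpha^2$ players for the long-horizon regret.

The reason is that a group forming a $1/(\alpha\sqrt N)$ fraction of the players cannot make itself heard. Either everybody pays to check whether she belongs to such a group, or its members lose reward at every step.

## 6 Conclusion and future works

We have characterized the sample complexity and the regret of private decentralized exploration with user-dependent best arms. One noisy ballot per player attains both rates. Private contexts increase only the part of the sample complexity that each player must pay for herself.

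The results are theoretical, and we have not optimized the logarithmic factors. The guarantees are averaged over players, and the algorithm uses a common clock. Non-stationary rewards, continuous contexts and the protection of activation times are left open.

## 7 Proofs

We write *w.h.p.* for an event that fails with probability $O(e^{-\Lambda/12})$. We use polynomially many such events in $NKT$ (in $NCKT$ for Theorem 5). For $c_0$ large, they all hold with probability at least $1-\delta$. By Chernoff's bounds, a sum $X$ of independent Bernoulli variables satisfies w.h.p.

$$\mathbb EX/2-\Lambda\le X\le2\,\mathbb EX+\Lambda.\tag{2}$$

### Proof of Theorem 1

A player posts only in the window named by her ticket. Whether she posts, when she posts, her class and her menu are determined by the seed, the activation sequence and the earlier board. So her history enters $Q_n$ only through her choice $v$. We set $v=\bot$ on histories that the algorithm cannot generate.

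The likelihood of the bits under any choice, divided by their likelihood under $\bot$, equals $\frac1{2q}$, $1$ or $\frac1{2(1-q)}$. The largest ratio between these values is $(1-q)/q=e^\alpha$. ∎

### Proof of Theorem 2

We analyze the ideal run, in which all comparisons are completed and all ballots are posted. Part 1 of Lemma 2 shows that it coincides with the real run on our high-probability events.

At the start of each stage of a copy, draw in advance the rewards of every comparison that a member could make. This fixes the set $A_n$ of arms that she likes, and we condition on these sets.

A copy uses no information from the other one. Its past reveals about each current member only that her ticket names none of its earlier windows. The members are therefore drafted independently, with probability $\rho\ge1/(2H)$.

For a voting window and a class, let

$$V_k=\sum_n\mathbb P(v_n=k\mid k\in M_n).$$

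The sum is over the current members of the class, and $M_n,v_n$ are the menu and choice that $n$ would produce if drafted.

**Lemma 1.** *For any choice rule applied independently by the voters, Poll$(s,\bar n)$ has the following properties on the high-probability events.*

*(a) At all times, $\sum_kw_k\le2s$.*

*(b) If the final weight of $a$ is below 1, then there is a window in which $a$ is remaining and $V_a\le3\theta$.*

*Proof.* If no ballot is cast, both claims are immediate, since $V_a\le\bar n$. Otherwise $Y\le\theta<\bar n$.

Fix a window and an arm $k$. The quantity $\rho w_k\hat V_k$ is a sum of independent terms, one per member, and its mean is $\rho w_kV_k$. Let $\beta=1/2-q$ and $f_n=\mathbb P(v_n=k\mid k\in M_n)$. Given that $n$ is drafted and $k\in M_n$,

$$\mathbb E(\lambda_k-q)^2=q(1-q)+2f_n\beta^2.$$

Since $q(1-q)/\beta^2=4/\psi$, the total variance is at most $\rho w_k(4\bar n/\psi+2V_k)$. Each term is bounded in absolute value by $1/\beta\le2+4/\sqrt\psi$. Also $\Lambda/(\rho w_k)\le Y$. Bernstein's inequality gives w.h.p.

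$$|\hat V_k-V_k|\le\sqrt{8Y\bar n/\psi}+2\sqrt{YV_k}+\tfrac43Y\big(2+4/\sqrt\psi\big)\le\frac{V_k+\theta}2,$$

where we used $2\sqrt{YV_k}\le V_k/2+2Y$ and $Y\le\sqrt{Y\bar n}$.

Thus a doubled arm has $V_k>\theta/3$, and an arm that stops being remaining has $V_k\le3\theta$. An arm doubled $L$ times has weight 1, which proves (b).

Each member makes at most one choice, so $\sum_kw_kV_k\le\bar n$. The arms doubled in one window therefore have total weight at most $3\bar n/\theta\le s/L$. Summing over the windows proves (a). ∎

In a given copy, let $F_j(a)$ be the set of players who are still members at the end of stage $j$, have $a\in A_n$, and find no liked arm in that stage. The *gap* of a player to $a$ is $\mu^n_a$ minus the mean of her incumbent.

**Lemma 2.** *With probability at least $1-\delta$, the following holds for both copies and all $j,a$, with $B=B_j$.*

*(a) $P_x(F_j(a))=\tilde O\big(\big(N+K+\sqrt{K\min\{B,NK\}/\psi}\big)/B\big)$, and $P_x(\bigcup_aF_j(a))\le6NK/B$.*

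*(b) Gaps never increase. After stage $j$, a member outside $F_1(a)\cup\dots\cup F_j(a)$ has gap to $a$ at most $3\Delta_j=4\Delta_{j+1}$.*

*Proof.* Write $W=W_j$ and $\Delta=\Delta_j$.

**Part 1: Capacities.** We have $\sum_nt_n\le W$, and (2) gives $p_nW\le2(t_n+\Lambda)$. Hence

$$\sum_ns_n\le B,\qquad p_n\le6\max\{s_n,1\}/B.\tag{3}$$

In particular, the class of capacity $s$ has at most $\bar n=\min\{N,B/s\}$ members.

If $s_n=s\ge1$, then (2) also gives $p_nW\ge t_n/4\ge s\Gamma/(4\Delta^2)$. A slot has at least $W/(12\Lambda s)$ steps, so she expects at least $10\Lambda/\Delta^2$ activations in it. By (2), w.h.p. she gets at least $4\Lambda/\Delta^2$, which is enough for a comparison.

By Lemma 1(a), her menus have expected size at most $2\Lambda s$, and hence size at most $5\Lambda s$ w.h.p. All comparisons and ballots are therefore completed.

**Part 2: Failures.** Consider a member with $s_n\ge1$ and the final weights of her class. If $\sum_{k\in A_n}w_k\ge1/2$, her last menu misses $A_n$ with probability at most $e^{-\Lambda/2}$. So we may assume that every such member of $F_j(a)$ has $\sum_{k\in A_n}w_k<1/2$.

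This forces $s_n<K$. With (3), it proves the bound $6NK/B$.

It also forces $w_a<1$, so we can take the window given by Lemma 1(b). The weights in that window are at most the final ones. Hence, given $a\in M_n$, a player of $F_j(a)$ has no other liked arm in her menu with probability at least $1/2$. She contributes at least $1/2$ to $V_a\le3\theta$.

The class thus contains at most $6\theta$ players of $F_j(a)$. By (3), their mass is at most

$$\frac{36s\theta}B=\tilde O\left(\frac{N+K+\sqrt{Ks\bar n/\psi}}B\right),\qquad\text{where } s\bar n\le\min\{B,NK\}.$$

There are at most $L$ classes with $1\le s<K$, and the players of capacity 0 have mass at most $6N/B$. This proves (a).

**Part 3: Gaps.** By Property 1, adopting a liked arm gains at least $\Delta_j$. Suppose the gap is at most $4\Delta_j$ before stage $j$, which holds for $j=1$. If it exceeds $3\Delta_j$, then $a\in A_n$. A member outside $F_j(a)$ then adopts a liked arm, and her gap drops to at most $3\Delta_j$. ∎

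We now prove Theorem 2. It is trivial if $W_j=0$ or $\Delta<T^{-1/2}$. Otherwise, let $j$ be the first stage with $3\Delta_j\le\Delta$. It exists because $4\Delta_J\le T^{-1/2}$.

For $i\le j$ we have $\Delta_i\ge\Delta/4$, so $1/B_i=\tilde O(1/(T\Delta^2))$. By Lemma 2(b), a player whose final gap exceeds $\Delta$ belongs to some $F_i(a)$, $i\le j$, of her home copy. Summing Lemma 2(a) over these stages and both copies gives the two claims. ∎

### Proof of Corollary 1

Let $S$ attain $\mathrm{OPT}_r$, and let $g_n=\max_{a\in S}\mu^n_a-\mu^n_{\hat k_n}$. Then

$$\sum_np_ng_n\le T^{-1/2}+\int_{T^{-1/2}}^1P_x\{g_n>\Delta\}\,d\Delta.$$

Apply Theorem 2 to each arm of $S$. We have $\int_0^1\min\{1,b/\Delta^2\}\,d\Delta\le2\sqrt b$, and the integral of $1/\Delta$ over our range is at most $\ln T$. The right side is therefore

$$\tilde O\Big(\sqrt{r(N+K)/T}+r\sqrt{K/(\psi T)}\Big).$$

The second claim of Theorem 2 gives $\tilde O(\sqrt{NK/T})$ in the same way. The failure event adds at most $1/T$. ∎

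### Proof of Theorem 3

Write $G=G_r$, and assume $G<T$, since otherwise the claim is trivial. We have $G\ge\sqrt T$, so $W_J\ge T$ and the stages cover the horizon. Also $G\Delta_j/\Gamma\le B_j\le G$. Let $a(n)$ be the best arm of player $n$ in a set attaining $\mathrm{OPT}_r$.

**Part 1: Comparisons.** By (3), a window of stage $j$ contains at most $6\Lambda B_j$ comparisons. By Property 2, their expected cost relative to the incumbents is $\tilde O(B_j/\Delta_j)=\tilde O(G)$. There are $\tilde O(1)$ windows.

**Part 2: Incumbents.** Fix a copy and a player who is a member at the start of stage $j$. If $i<j$ is the first stage with $n\in F_i(a(n))$, her gap to $a(n)$ is at most $4\Delta_i$. If there is no such stage, it is at most $4\Delta_j$. By Lemma 2(a), the $P_x$-weighted sum of the positive gaps of the members is at most

$$4\Delta_j+\tilde O\left(\frac{\min\big\{NK,\ r(N+K)+r\sqrt{K\min\{G,NK\}/\psi}\big\}}G\right).\tag{4}$$

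We claim that the numerator is at most $2G^2/T$. This is clear if $G=\sqrt{NKT}$. Otherwise $G^2\ge r(N+K)T$, and either $G^3\ge r^2KT^2/\psi$ or $G^4\ge r^2K^2NT^2/\psi$. Each alternative gives $r\sqrt{K\min\{G,NK\}/\psi}\le G^2/T$.

So (4) is at most $4\Delta_j+\tilde O(G/T)$. The active player is independent of the past, and she only uses incumbents of copies to which she belongs. Stage $j$ lasts $\tilde O(G/\Delta_j)$ steps. Summing (4) over the $T$ steps and both copies gives $\tilde O(G)$. The failure event adds $O(1)$. ∎

### Proof of Theorem 4

Write $\mathcal E$ and $\mathcal R$ for the two suprema. For $\Delta\le1/4$, the divergence between Bernoulli laws of means $\frac12-\Delta$ and $\frac12+\Delta$ is $\kappa\le16\Delta^2$. Let $T_{n,k}$ count the pulls of arm $k$ by player $n$. The constant $c$ may change from line to line.

**Part 1: The individual cost.** Give each player independently a uniform arm in $\{1,\dots,r\}$ with mean $\frac12+\Delta$. All her other arms have mean $\frac12-\Delta$.

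Compare with the law in which player $n$ has no good arm. The divergences from this law to the $r$ alternatives sum to at most $\kappa T/N$. By Pinsker's inequality, she selects her good arm with probability at most $1/r+\sqrt{\kappa T/(2rN)}$. The same bound holds for the arm played at step $t$, given $n_t=n$.

For $\Delta=\min\{1/4,\sqrt{rN/(128T)}\}$, this probability is at most $3/4$. Hence

$$\mathcal E\ge c\min\{1,\sqrt{rN/T}\},\qquad\mathcal R\ge c\min\{T,\sqrt{rNT}\}.\tag{5}$$

**Part 2: What one player reveals.** From now on, arm $K$ has mean $\frac12$ for everyone. A player of *type 0* has mean $\frac12-\Delta$ on all other arms. A player of *type* $k\in\{1,\dots,K-1\}$ differs only in that arm $k$ has mean $\frac12+\Delta$.

Fix the seed, the activation sequence, a player $n$, and independent laws for the types of the other players. Let $M_k$ be the law of the board when $n$ has type $k$. Let $u=\mathbb E\,T_{n,k}$ when she has type 0. We claim that

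$$\mathrm{KL}(M_0\|M_k)\le\kappa u,\qquad\chi^2(M_k\|M_0)\le7\psi\kappa u.\tag{6}$$

The first inequality follows from the divergence decomposition and data processing. The second is needed only for $\alpha<\infty$.

Suppose $\alpha\ge1$. Since $M_k\le e^\alpha M_0$,

$$\chi^2(M_k\|M_0)\le(1+e^{\alpha/2})^2\sum_z\Big(\sqrt{M_k(z)}-\sqrt{M_0(z)}\Big)^2\le(1+e^{\alpha/2})^2\kappa u.$$

Moreover $(1+e^{\alpha/2})^2=\psi/(1-e^{-\alpha/2})^2\le7\psi$.

Suppose $\alpha\le1$. Write $P^{z,k}$ for $P_n^z$ under type $k$, and let $f_k(z)=\sum_hQ_n(z\mid h)P^{z,k}(h)$. By (1), $M_k/M_0=f_k/f_0$. By privacy, the values of $Q_n(z\mid\cdot)$ lie in an interval of length at most $(e^\alpha-1)f_0(z)$. Pinsker's inequality then gives

$$\Big(\frac{f_k(z)}{f_0(z)}-1\Big)^2\le(e^\alpha-1)^2\,\mathrm{TV}(P^{z,0},P^{z,k})^2\le\frac{(e^\alpha-1)^2\kappa}2\sum_hP^{z,0}(h)\,T_{n,k}(h).$$

Since $f_0(z)\le e^\alpha Q_n(z\mid h)$, the product $M_0(z)P^{z,0}(h)$ is at most $e^\alpha$ times the joint probability of $(z,h)$. Averaging over $z\sim M_0$ gives $\chi^2(M_k\|M_0)\le e^{2\alpha}\psi\kappa u/2\le7\psi\kappa u$. This proves (6).

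Now let $\pi$ be a law on types with $\pi(0)\ge3/4$. Let $\pi_k$ be obtained from it by moving a mass $\phi\le1/4$ from type 0 to type $k$. Write $M_\pi$ and $M_{\pi_k}$ for the corresponding mixtures.

By convexity, $\mathrm{KL}(M_\pi\|M_{\pi_k})\le\phi\kappa u$. Since $M_{\pi_k}\ge M_0/2$, the same divergence is also at most $\chi^2(M_\pi\|M_{\pi_k})\le2\phi^2\chi^2(M_k\|M_0)$. Therefore

$$\mathrm{KL}(M_\pi\|M_{\pi_k})\le\xi\kappa u,\qquad\xi=\min\{\phi,14\psi\phi^2\}.\tag{7}$$

**Part 3: What one player learns.** The *view* of player $n$ consists of the seed, the activation sequence, the board, her history and her output. Let $\mathbb P_n$ be its law when she has type 0 and the others are i.i.d. from $\pi$. Let $\mathbb P_{n,k}$ be its law when she has type $k$ and the others are i.i.d. from $\pi_k$.

By (1), the log-likelihood ratio of these laws is a sum of one term for her own rewards and one term for each other player $n'$. The expectation under $\mathbb P_n$ of the term of $n'$ is the divergence between the board laws when only the type law of $n'$ is changed. So (7) applies to it.

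Write $\tau_n$ for the type of $n$, and take expectations in the population drawn i.i.d. from $\pi$. We obtain

$$\mathrm{KL}(\mathbb P_n\|\mathbb P_{n,k})\le\kappa\,\mathbb E[T_{n,k}\mid\tau_n=0]+\xi\kappa\sum_{n'\ne n}\mathbb E[T_{n',k}\mid\tau_n=\tau_{n'}=0].$$

Let $U$ be the expected total number of pulls of arms other than $K$ by players of type 0 in that population. Both conditioning events have probability at least $1/2$, and $K-1\ge K/2$. The average divergence over $n$ and $k$ is thus at most

$$I=\frac{64\Delta^2U}K\Big(\frac1N+\xi\Big).$$

By Pinsker's and Jensen's inequalities, we get the following statement for any events $E_n$ of the views.

$(*)$ *If $I\le1/8$ and the average of $\mathbb P_n(E_n)$ is at least $3/4$, then the average of $\mathbb P_{n,k}(E_n)$ is at least $1/2$.*

**Part 4: The hard population.** Let $d=r-1$ and $\phi\le1/(4d)$. Draw $a_1,\dots,a_d$ independently and uniformly from $\{1,\dots,K-1\}$. Each player independently joins group $i$ with probability $\phi$, for $i=1,\dots,d$, and then has type $a_i$. Otherwise she has type 0.

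Every realization has at most $r$ mean vectors, so each player is compared with her own best arm.

Fix $i$ and all $a_{i'}$ with $i'\ne i$. Let $\pi$ be the type law in which group $i$ is given type 0. Given that $n$ is in group $i$ and $a_i=k$, her view has law $\mathbb P_{n,k}$. Populations drawn from $\pi$ are also admissible instances.

**Part 5: The error.** Take $\phi=1/(4d)$ and

$$\Delta=\min\left\{\frac14,\sqrt{\frac K{512\,T(1/N+\xi)}}\right\}.$$

Since $U\le T$, we have $I\le1/8$. Let $E_n=\{\hat k_n=K\}$, and suppose that $\mathcal E<\Delta/8$.

The average of $\mathbb P_n(E_n^c)$ is at most $4\mathcal E/(3\Delta)\le1/4$. By $(*)$, the members of each group select arm $K$ with average probability at least $1/2$, and they lose $\Delta$ when they do. So $\mathcal E\ge d\phi\Delta/2=\Delta/8$, a contradiction.

Hence $\mathcal E\ge\Delta/8$. Since $1/\xi\ge c(r+r^2/\psi)$,

$$\mathcal E\ge c\min\Big\{1,\sqrt{K\min\{N,\,r+r^2/\psi\}/T}\Big\}.$$

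Together with (5), this proves the first claim.

**Part 6: The regret.** If $T<32N$, then (5) gives $\mathcal R\ge cT$. Assume $T\ge32N$. Let $E_n$ be the event that player $n$ pulls arm $K$ at least $T/(4N)$ times.

We have $U\le\mathcal R/\Delta$. If $E_n$ fails, then either she is active fewer than $T/(2N)$ times, or she pulls other arms more than $T/(4N)$ times. By Chebyshev's and Markov's inequalities, the average of $\mathbb P_n(E_n^c)$ is at most $1/8+16\mathcal R/(3T\Delta)$.

Suppose that $\mathcal R\le T\Delta/64$ and $\mathcal R\le K/(512\Delta(1/N+\xi))$. Then $(*)$ applies to every group and gives $\mathcal R\ge d\phi\Delta T/8$. So in all cases,

$$\mathcal R\ge c\min\Big\{d\phi\Delta T,\ \frac{NK}\Delta,\ \frac K{\Delta\xi}\Big\}.\tag{8}$$

First take $\phi=1/(4d)$, use $\xi\le\phi$, and optimize over $\Delta\le1/4$. This gives

$$\mathcal R\ge c\min\{T,\sqrt{NKT},\sqrt{rKT}\}.\tag{9}$$

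Next, for $\alpha<\infty$, let $R_1=(r^2KT^2/\psi)^{1/3}$, $R_2=(r^2K^2NT^2/\psi)^{1/4}$ and $R=\min\{T,\sqrt{NKT},R_1,R_2\}$. Take

$$\Delta=\tfrac14\min\{1,NK/R\},\qquad\phi=\frac R{16\,dT\Delta}.$$

This choice is allowed, because $d\phi=\frac14\max\{R/T,\ R^2/(NKT)\}\le\frac14$. The first two terms of (8) are at least $R/16$. For the third, $\xi\le14\psi\phi^2$ and $d\ge r/2$ give

$$\frac K{\Delta\xi}\ge c\,\frac{r^2KT^2\Delta}{\psi R^2}=\frac c4\min\Big\{\frac{R_1^3}{R^2},\frac{R_2^4}{R^3}\Big\}\ge\frac c4R.$$

So $\mathcal R\ge cR$. Together with (5) and (9), this gives $\mathcal R\ge c\,G_r$. ∎

### Proof of Theorem 5

We keep the two copies and the precisions $\Delta_j$, with one incumbent per context. Within a stage, a comparison is never repeated: its outcome is reused. Each context thus has a fixed set of liked arms, on which we condition. At the end of the stage, a context adopts any liked arm it has found.

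**Part 1: The stage.** In the counting window, a player computes her capacity $\sigma_n$ as before. She also computes a private capacity $s_{n,c}$ for each context, from the count of that context. As in (3), $\sum_n\sigma_n\le B$, and each pair has mass at most $6\max\{s_{n,c},1\}/B$.

Consider the class of players of capacity $\sigma\ge1$. It has at most $\bar n=\min\{N,B/\sigma\}$ members. Each of them has at most $D=\min\{C,2\sigma/s\}$ contexts of capacity $s$.

There is one sub-stage for each pair of powers of two $s\le T$ and $g\le C$. The class takes part in it if $8D/s\le g\le D$. Set

$$h=8D/g,\qquad s'=gs/h,$$

so that $8\le h\le s$ and $s'\ge1$. Given weights $w$, a player runs the following routine on her contexts of capacity $s$, which all start *unserved*.

*Screen$(w)$:*

1. Draw independent uniform variables $U_k\in[0,1]$. Let $M=\{k:U_k\le w_k\}$ and $M^+=\{k:U_k\le hw_k\}$.
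2. Each context *probes* each arm of $M^+$ independently with probability $f=\min\{1,\Lambda/g\}$. To probe an arm is to compare it with the incumbent.
3. Scan the arms in increasing order. *Select* $k\in M^+$ if at least $fg/2$ unserved contexts probed it and like it. In that case all unserved contexts try $k$, and those that like it become served.
4. The choice is the first selected arm that lies in $M$, or $\bot$ if there is none.

The class runs Poll$(s',\bar n)$ with this menu $M$ and this choice rule. Then every member runs Screen afresh for each of the $L+1$ successive weight vectors of the poll, using one window for each.

We let $H$ be the new number of voting windows per copy. There are $\tilde O(1)$ windows in all, and we give them equal lengths.

**Part 2: Feasibility and privacy.** Let $e$ be the number of unserved contexts that like $k$ when the scan reaches $k\in M^+$. It is independent of the probes of $k$. By Chernoff's bounds, w.h.p. $k$ is selected if $e\ge g$ and is not selected if $e<g/4$. When all these tests are accurate, there are at most $4D/g=h/2\le s$ selections.

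By Lemma 1(a), a context expects at most $2fhs'\le2\Lambda s$ probes, so w.h.p. it makes at most $5\Lambda s$. As in Lemma 2, all contexts of capacity $s$ can complete one comparison each in the same slot. The probes, the selections and the ballot therefore fit into $6\Lambda s$ slots.

The existence, timing, class and menu of a ballot do not depend on contexts or rewards. In particular, a voter with no context of capacity $s$ still posts, with choice $\bot$. So the proof of Theorem 1 applies.

**Part 3: Few players fail in many contexts.** Fix $a$, $\sigma$ and $s$. For a member $n$ at the end of the stage, let $e_n$ count her contexts of capacity $s$ that like $a$ but have found no liked arm. We claim that, for each $g$ in which the class takes part,

$$\#\{n:e_n\ge g\}=O(\min\{\theta,\bar n\}),\tag{10}$$

where $\theta$ is the threshold of the corresponding poll.

If the final weight of $a$ is at least $1/h$, then $a\in M^+$ in the last run. Either $a$ is selected, or fewer than $g$ unserved contexts like it. In both cases $e_n<g$.

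Otherwise, take the window given by Lemma 1(b), with weights $w$. Remaining arms have the largest weight, so all $w_k<1/h$. Given $M^+$, each of its arms therefore lies in $M$ independently with probability $1/h$.

Let $X_n$ be the event that, in Screen$(w)$, at least $g$ unserved contexts like $a$ when the scan reaches $a$. This event is independent of $U_a$. Suppose that $X_n$ holds, that $a\in M$ and that the tests are accurate. Then $a$ is selected, and with probability at least $1/2$ no other selected arm lies in $M$. Hence

$$\mathbb P(v_n=a\mid a\in M_n)\ge\tfrac12\big(\mathbb P(X_n)-Ke^{-\Lambda/12}\big).$$

Since $V_a\le3\theta$, we get $\sum_n\mathbb P(X_n)\le6\theta+1$.

Now $e_n\ge g$ implies $X_n$ in the fresh run with these weights. The fresh runs are independent across players, and $\theta\ge\Lambda$ because $s'<K$. Thus (2) proves (10).

**Part 4: The mass of failures.** Each context of capacity $s$ has mass at most $6s/B$. The players with $e_n<16D/s$ contribute at most $96D\bar n/B\le96NC/B$.

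Every other player with $e_n\ge1$ has $g\le e_n<2g$ for some $g$ in which the class takes part. We have $\min\{\bar n,K/s'\}\le\sqrt{\bar nK/s'}$ and $\psi\ge\alpha^2$, with $\alpha\le1$. By (10), the contribution of this $g$ is

$$\tilde O\left(\frac{gs}B\Big(\frac{\bar n}{s'}+\frac1\alpha\sqrt{\frac{\bar nK}{s'}}\Big)\right)=\tilde O\left(\frac{NC+\sqrt{KB}/\alpha}B\right).$$

Here we used $gs/s'=h\le8C$ and $(gs)^2\bar n/s'=8Ds\bar n\le16B$.

There are $\tilde O(1)$ triples $(\sigma,s,g)$, and the contexts of capacity 0 have mass at most $6NC/B$. So the same bound holds for the mass of $F_j(a)$, now a set of pairs. Lemma 2(b) is unchanged, and the summations of Theorem 2 and Corollary 1 give the stated error.

**Part 5: Optimality.** Part 1 of the proof of Theorem 4, applied to $NC$ equally likely pairs, gives the lower bound $c\min\{1,\sqrt{rNC/T}\}$. Theorem 4, applied with all the mass on one context, gives $c\min\{1,\sqrt{r^2K/(\alpha^2T)}\}$ when $N\ge r^2/\alpha^2$. ∎
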